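\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\barmu}{\overline{\mu}}
\newcommand{\barX}{\overline{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
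\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Mul}{Mul}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\Bad}{Bad}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aconv}{absconv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Learning Structured Distributions From Untrusted Batches:\\ Optimal Error in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the untrusted batches model of Qiao and Valiant \cite{QV18}, a learner receives batches of $k$ samples from a distribution on $[n]$, and an $\eps$-fraction of the batches have been added by an adversary. The best possible error in total variation is $\Theta(\eps/\sqrt k)$. Known polynomial-time algorithms lose a factor of $\sqrt{\log 1/\eps}$, and Chen, Li, and Moitra \cite{CLM20b} suggested that this loss may be inherent.

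We show that it is not. We give a polynomial-time algorithm with error $O(\eps/\sqrt k)$. For arbitrary distributions it uses the optimal $O(n/\eps^2)$ batches. For distributions close to an $s$-piecewise degree-$d$ polynomial it uses $O(K/\eps^2)+(K/\eps)\cdot\widetilde O(\log^3k)$ batches, where $K=s(d+1)$. This is optimal up to a constant whenever $k\le\exp(\eps^{-1/4})$. The main idea is to measure the bias of a soft filter by running it on simulated batches, and then to subtract that bias.
\end{abstract}

\section{Introduction}

This paper is about \emph{learning structured distributions from untrusted batches}. We want to estimate an unknown distribution $\mu$ on $[n]=\{1,\dots,n\}$ in total variation distance from $N$ batches of $k$ samples each. Every good batch is drawn i.i.d.\ from its own distribution $\mu_i$, which is within total variation distance $\omega$ of $\mu$. After seeing the good batches, an adversary adds bad ones, up to an $\eps$-fraction of the total. The model was proposed in \cite{QV18} to describe data pooled from many users, each of whom has little data and some of whom are dishonest.

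As in \cite{CLM20b}, we judge an estimator on three counts:
\begin{description}[itemsep=0pt]
\item[Robustness] Error $\Omega(\omega+\eps/\sqrt k)$ is unavoidable, even with unlimited data \cite{QV18}.
\item[Runtime] It should be polynomial in $n$, $k$ and $1/\eps$ simultaneously.
\item[Sample complexity] Even without corruptions, error $O(\eps/\sqrt k)$ requires $\Omega(n/\eps^2)$ batches in general, and $\Omega(sd/\eps^2)$ batches for $s$-piecewise degree-$d$ distributions (see \cite{CLM20b}).
\end{description}

Qiao and Valiant attained the optimal error in time exponential in $n$ and, for $\omega=0$, in time $(nk)^{O(k)}$. Later algorithms are faster but have error
\begin{equation}\label{eq:old}
O\Big(\omega+\frac{\eps}{\sqrt k}\sqrt{\log 1/\eps}\Big).
\end{equation}
For general $\mu$, Chen, Li, and Moitra \cite{CLM20a} reached \eqref{eq:old} in quasipolynomial time, and Jain and Orlitsky \cite{JO20a} in polynomial time. For piecewise polynomial $\mu$, the main theorem of \cite{CLM20b} reaches \eqref{eq:old} in polynomial time with $\widetilde O(s^2d^2\log^3(n)/\eps^2)$ batches. Jain and Orlitsky obtained an incomparable bound \cite{JO20b}, and then brought the number of batches to within logarithmic factors of optimal \cite{JO21}.

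The factor $\sqrt{\log1/\eps}$ survived all of these improvements. Qiao and Valiant asked whether the optimal error is attainable in polynomial time, even for $\omega=0$. Chen, Li, and Moitra asked whether it is attainable in polynomial time with $O(sd/\eps^2)$ batches, and considered it plausible that the extra factor is unavoidable. We remove it.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Let $\mu$ be a distribution on $[n]$ that is $\eta$-close to an $s$-piecewise degree-$d$ distribution, and let $K=s(d+1)$. For $\eps$ below an absolute constant, a polynomial-time algorithm estimates $\mu$ to total variation distance
\[
O\Big(\eta+\omega+\frac{\eps}{\sqrt k}\Big)
\qquad\text{from}\qquad
N=O\Big(\frac{K}{\eps^2}\Big)+\frac K\eps\cdot\widetilde O\big(\log^3\min\{k,n/K\}\big)
\]
$\eps$-corrupted batches of size $k$. It does not need to know $\eta$ or $\omega$.
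\end{theorem}

Taking $s=n$ and $d=0$ covers every distribution on $[n]$, with error $O(\omega+\eps/\sqrt k)$ from $O(n/\eps^2)$ batches. This answers the question of \cite{QV18}. For structured distributions the error is always optimal, and the number of batches is optimal up to a constant whenever $\min\{k,n/K\}\le\exp(\eps^{-1/4})$. In that range the question of \cite{CLM20b} is answered in full. Outside it, we do not know whether the second term in $N$ is needed. We have not optimized any constants.

The form of the adversary matters. Kamath, Majid, Moitra, Mouzakis, and Ullman \cite{KMMMU26} recently studied an adversary that may \emph{replace} good batches, and proved a statistical query lower bound matching \eqref{eq:old} for $k\ge\log 1/\eps$. We work in the original model of \cite{QV18,CLM20b}, where bad batches are only \emph{added}, and our proof uses the fact that every good batch is present. Together, the two results indicate that the extra factor is the computational price of deletions.

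\subsection{High-Level Argument}

In this overview $\omega=\eta=0$. We view a batch as its frequency vector $X_i\in\R^n$, so that the task is robust mean estimation.

\paragraph{Where the Logarithm Comes From}
A standard filter downweights batches of high score, and removes more bad weight than good weight. It may therefore remove an $\eps$-fraction of the good batches, all from one tail. This shifts their mean by about $\eps\sqrt{\log(1/\eps)/k}$. In the additive model, then, the logarithm is introduced by the algorithm.

\paragraph{Calibrating the Filter}
The algorithm can measure this bias. Suppose it has an estimate $\nu$ with $\norm{\nu-\mu}_1\le\rho$. Give a batch with residual $z=X-\nu$ the weight
\[
w(z)=\frac{\sigma^2}{\sigma^2+z^\top\Sigma z},
\]
where $\Sigma\succeq0$ has diagonal entries at most $1$, and $\sigma\approx A/\sqrt k$ for a large constant $A$. Apply the same weights to batches simulated from $\nu$, and subtract the simulated weighted moments from the observed ones. The good batches nearly cancel. The reason is that the removed part $(1-w(z))z$ is cubic near the origin, so its typical derivative is $O(1/A^2)$. Simulating from $\nu$ in place of $\mu$ therefore misjudges the bias by only $O(\rho/A^2)$. We can now afford to remove a constant fraction of the good weight.

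\paragraph{Finding the Weights}
After the subtraction, the second moment is approximately the weighted second moment of the bad batches alone. That matrix is the gradient of the concave function $\frac{\sigma^2}{N}\sum_{i\text{ bad}}\ln(1+z_i^\top\Sigma z_i/\sigma^2)$ of $\Sigma$. We cannot evaluate this function, but we can ascend it. Once no ascent direction remains, the bad batches have weighted second moment $O(\eps\sigma^2+\sigma\rho)$, so they move the mean by $O(\eps\sigma+\sqrt{\eps\sigma\rho})$.

\paragraph{Learning Structured Distributions}
For piecewise polynomial $\mu$ it suffices to estimate the mass of every union of $K$ intervals. We decompose such a set along nested quantile partitions. Its level-$j$ part occupies $O(K)$ out of about $K2^j$ cells and has mass $O(2^{-j})$, so the growth in dimension is offset by a drop in variance. Each of the first $O(\log1/\eps)$ levels gets its own filter, and the errors are summable. One more filter handles all the finer levels together.

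\paragraph{Putting Everything Together}
One round of filtering, followed by fitting a piecewise polynomial, turns error $\rho$ into error $\rho/2+O(\eps/\sqrt k)$. We repeat this on the same data. Each weight function is described by a single matrix, so one uniform convergence statement covers all the rounds.

\subsection{Related Work}

Several of our ingredients come from earlier work on batches. Comparing the observed covariance with the one predicted by the current estimate, and using Grothendieck's inequality \cite{AN06} to do so efficiently, are ideas of \cite{JO20a}. Our correction differs in that the prediction also passes through the filter. Filtering with an unrounded SDP solution is from \cite{CLM20b}, and our layer decomposition in Appendix~\ref{app:conc} is a form of the shelling argument used there. Reducing unions of intervals to small subsets of a finer partition is the approach of \cite{JO21}. The algorithms of \cite{JO20b,JO21} also handle continuous domains, which we do not treat. Density estimation through piecewise polynomials follows \cite{CDSS14,ADLS17}.

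For Gaussian means in Euclidean norm, error $O(\eps)$ under additive corruptions was obtained in \cite{DKKLMS18}; see also \cite{DKPP23,DKKPP24}, and see \cite{DKS17} for a statistical query lower bound when deletions are allowed. The method of \cite{DKKLMS18} filters until the excess variance lies in $O(\log1/\eps)$ dimensions and then searches that subspace exhaustively. We use no such subspace.

Weights of the above form, and the subtraction of a model expectation to make an estimating equation consistent, are classical in the theory of M-estimators \cite{Mar76,HRRS86}. Our ascent step is that of Frank and Wolfe \cite{FW56}.

\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the model and basic tools. Section~\ref{sec:sdp} defines the semidefinite programs. Section~\ref{sec:main} gives the algorithm and proves the main theorem under a deterministic condition. Appendices~\ref{app:conc}, \ref{app:net} and \ref{app:mult} show that the condition holds with high probability.

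\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Notation}

\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Such constants never depend on the constant $A$ used by the algorithm. We always assume that $\eps$ is sufficiently small.
\item $\Delta^n$ is the probability simplex. For $x\in\R^n$ and $S\subseteq[n]$, let $x(S)=\ip{\one_S,x}$. We write $\aconv(U)=\conv(U\cup-U)$.
\item $\Mul_k(\nu)$ is the law of the frequency vector of $k$ i.i.d.\ draws from $\nu$. For a function $f$ on $\R^n$, let $\E_\nu f=\E_{X\sim\Mul_k(\nu)}f(X-\nu)$. Note the centering.
\item $\calP$ is the set of $n\times n$ matrices $\Sigma\succeq0$ with all diagonal entries at most $1$. Let $|z|_\Sigma=(z^\top\Sigma z)^{1/2}$ and $\nu[\Sigma]=\sum_a\nu_a\Sigma_{aa}$.
\end{itemize}

\subsection{The Generative Model}

We use the model of \cite{CLM20b}, written in terms of frequency vectors.

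\begin{definition}
Fix $N_G\ge(1-\eps)N$ distributions $\mu_i$, each within total variation distance $\omega$ of $\mu$, and draw $X_i\sim\Mul_k(\mu_i)$ independently. An adversary sees these vectors, adds the frequency vectors of $N-N_G$ arbitrary batches, and reorders the collection. The result is an \emph{$\eps$-corrupted $\omega$-diverse set of $N$ batches of size $k$ from $\mu$}.
\end{definition}

Let $S_G$ and $S_B$ index the good and bad batches. We write $\Avg$ for the average over $i\in S_G$, and put $\barmu=\Avg\mu_i$ and $\barX=\Avg X_i$.

\subsection{Elementary Facts}

Matrices in $\calP$ have entries in $[-1,1]$, and $\Mul_k(\nu)$ has covariance $(\diag(\nu)-\nu\nu^\top)/k$. This gives the first fact.

\begin{fact}\label{fact:basic}
For $\Sigma\in\calP$ we have $|z|_\Sigma\le\norm z_1$ and $\E_\nu|z|_\Sigma^2\le\nu[\Sigma]/k$.
\end{fact}

Given $\sigma>0$, $\Sigma,\Sigma'\in\calP$ and $v\in[-1,1]^n$, define
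\begin{equation}\label{eq:tests}
\begin{aligned}
w_\Sigma(z)&=\frac{\sigma^2}{\sigma^2+|z|_\Sigma^2},&\qquad F_{\Sigma,\Sigma'}(z)&=w_\Sigma(z)\,|z|_{\Sigma'}^2,\\
H_{\Sigma,v}(z)&=(1-w_\Sigma(z))\ip{v,z},& Q(z)&=|z|_\Sigma^2+|z|_{\Sigma'}^2+\ip{v,z}^2.
\end{aligned}
\end{equation}
Thus $F$ is the second moment that the filter keeps, and $H$ is the first moment that it removes. We drop subscripts when they are clear.

\begin{fact}\label{fact:lip}
For all $z,u\in\R^n$,
\[
|F(z+u)-F(z)|\lesssim\Big(\sigma+\frac{Q(z)+\norm u_1^2}{\sigma}\Big)\norm u_1,\qquad
|H(z+u)-H(z)|\lesssim\frac{Q(z)+\norm u_1^2}{\sigma^2}\norm u_1.
\]
Moreover $|F|\le Q$ and $|H|\le Q/\sigma$.
\end{fact}

\begin{proof}
We have $1-w\le\min\{|z|_\Sigma^2/\sigma^2,\,|z|_\Sigma/\sigma\}$, which gives the last claim. The derivative of $w$ in direction $u$ satisfies
\[
|\partial_uw|\le\frac{2\sigma^2|z|_\Sigma\norm u_1}{(\sigma^2+|z|_\Sigma^2)^2}\le\min\Big\{\frac1\sigma,\frac{2|z|_\Sigma}{\sigma^2}\Big\}\norm u_1 .
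\]
By the product rule, $|\partial_uF|\lesssim(\sigma+Q/\sigma)\norm u_1$ and $|\partial_uH|\lesssim Q\norm u_1/\sigma^2$. Integrate along the segment, on which $Q\lesssim Q(z)+\norm u_1^2$.
\end{proof}

\subsection{\texorpdfstring{$\calA_K$}{AK} Norms and Piecewise Polynomials}

Let $\calA_m$ be the family of unions of at most $m$ intervals of $[n]$, and let $\norm x_{\calA_m}=\max_{S\in\calA_m}|x(S)|$. We call $\mu$ \emph{$(\eta,s)$-piecewise degree-$d$} if it is within total variation distance $\eta$ of a distribution $p^*$ that agrees with a polynomial of degree at most $d$ on each of at most $s$ intervals partitioning $[n]$. Throughout, $\delta\in(0,1)$ is the failure probability and
\[
K=s(d+1),\qquad \ell=K+\lceil\ln(1/\delta)\rceil .
\]
The next lemma is a variant of a result of \cite{ADLS17}. We prove it because we need it for signed vectors and unknown $\eta$.

\begin{lemma}\label{lem:fit}
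There is a polynomial-time map $\textsc{Fit}:\R^n\to\Delta^n$, depending only on $s$ and $d$, such that $\norm{\textsc{Fit}(y)-\mu}_1\lesssim\eta+\norm{y-\mu}_{\calA_K}$ whenever $\mu$ is $(\eta,s)$-piecewise degree-$d$.
\end{lemma}

\begin{proof}
Let $\norm x_{[m]}$ be the maximum of $\sum_I|x(I)|$ over families of at most $m$ disjoint intervals. Define the cost of an interval $I$ as the minimum of $\norm{(y-p)\one_I}_{[d+1]}$ over polynomials $p$ of degree at most $d$. This is a linear program with a dynamic programming separation oracle. By dynamic programming, find a partition into at most $3s$ intervals that minimizes the largest cost, and let $p$ be the corresponding piecewise polynomial. Output a point of $\Delta^n$ nearest to $p$ in $\ell_1$. Its error is at most $2\norm{p-\mu}_1$.

Put $\beta=\norm{y-p^*}_{[K]}\le2\norm{y-\mu}_{\calA_K}+2\eta$. From each piece of $p^*$, repeatedly cut off a shortest prefix $I$ with $\norm{(y-p^*)\one_I}_{[d+1]}>\beta/s$, as long as one exists. By the definition of $\beta$, fewer than $s$ prefixes are cut in total. Split off the last point of each prefix. Singletons have cost zero, so we get at most $3s$ intervals, each of cost at most $\beta/s$. Hence every piece of $p$ has cost at most $\beta/s$.

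The pieces of $p$ and $p^*$ have a common refinement with at most $4s$ intervals. Each splits into at most $d+1$ intervals on which $p-p^*$ does not change sign. Therefore $\norm{p-p^*}_1\le4s\cdot\beta/s+\norm{y-p^*}_{[4K]}\le8\beta$.
\end{proof}

\subsection{Quantile Partitions}

Let $p\in\Delta^n$ and let $q$ be a positive integer. Call $a\in[n]$ a \emph{marker} if the interval $(p([a-1]),p([a])]$ contains a multiple of $1/q$. A \emph{run} is a maximal interval of non-markers. The \emph{$q$-quantile partition of $p$} has as its cells the runs and the singleton markers. The following properties are immediate.

\begin{fact}\label{fact:quantile}
The $q$-quantile partition has at most $3q$ cells. Each run has $p$-mass less than $1/q$. The $2q$-quantile partition refines it, and splits each run into at most three cells.
\end{fact}

\section{SDPs for Finding Directions of Excess Variance}\label{sec:sdp}

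Let $\pi$ be the average of the uniform distribution on $[n]$ and the pooled empirical distribution $\frac1N\sum_{i=1}^NX_i$. Let $J\ge0$ be the least integer with $2^J\ge\min\{\sqrt k,2n/\ell\}$, and let $h=\min\{J,\lceil\frac54\log_2(1/\eps)\rceil\}$. Then
\begin{equation}\label{eq:levels}
2^J\le2\sqrt k,\qquad 2^h\le2\eps^{-5/4}.
\end{equation}
For $0\le j\le J$, \emph{level $j$} is the $\ell2^j$-quantile partition of $\pi$. A level-$j$ cell is \emph{active} if $j=0$ or if it lies in a run of level $j-1$. In particular, runs are active.

Let $\Pi_j$ be the linear map that replaces a vector, on each level-$j$ cell, by its value at the first point of that cell. Let $\Pi_{-1}=0$. We use \emph{blocks} $b\in\{0,\dots,h,*\}$, with maps $D_b$ and scales $\lambda_b$ given by
\[
D_j=\Pi_j-\Pi_{j-1},\quad\lambda_j=(j+1)^{-4}\quad(0\le j\le h),\qquad D_*=\mathrm{Id}-\Pi_h,\quad\lambda_*=1.
\]
The maps $D_b$ sum to the identity. The test vectors of block $b$ are $\calV_b=\{D_b\one_S:S\in\calA_\ell\}\subseteq\{0,\pm1\}^n$.

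\begin{definition}\label{def:K}
For $0\le j\le J$, let $\calK_j$ consist of the matrices $\sum_{I,I'}\Gamma_{II'}\one_I\one_{I'}^\top$, where $I,I'$ range over the active level-$j$ cells and
\[
\Gamma\succeq0,\qquad\Gamma_{II}\le1\ \text{ for all }I,\qquad\tr\Gamma\le4\ell.
\]
If $h=J$, let $\calK_*=\calK_h$. Otherwise put $c_j=4\min\{(j-h)^2,J\}$ and let
\[
\calK_*=\Big\{\Sigma\in\calP:\ \Sigma\preceq\sum_{j=h+1}^Jc_j\Sigma_j\ \text{ for some }\Sigma_j\in\calK_j\Big\}.
\]
\end{definition}

Each $\calK_b$ is a compact convex subset of $\calP$ that contains $0$. It is described by a semidefinite program of polynomial size, which is strictly feasible on the span of the relevant cell indicators. So in polynomial time we can find a point of $\calK_b$ that maximizes a linear function up to any inverse-polynomial additive error.

The next lemma says that $\calK_b$ controls the test vectors in $\calV_b$.

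\begin{lemma}\label{lem:dom}
Let $S\in\calA_\ell$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For $0\le j\le J$, the vector $v_j=(\Pi_j-\Pi_{j-1})\one_S$ is constant on level-$j$ cells and is supported on at most $4\ell$ active ones. The vector $\one_S-\Pi_j\one_S$ changes value at most $4\ell$ times and is supported on at most $2\ell$ level-$j$ runs.
\item For each block $b$ there are $\Sigma\in\calK_b$ and a union $B$ of at most $2\ell$ level-$J$ runs, with $B=\emptyset$ unless $b=*$, such that
\[
|\ip{D_b\one_S,x-\nu}|\le2|x-\nu|_\Sigma+2\nu(B)\qquad\text{for all }x,\nu\in\Delta^n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vector $\one_S$ changes value at most $2\ell$ times, and hence so does $\Pi_j\one_S$. At each level, $\one_S$ is therefore nonconstant on at most $2\ell$ cells, all of them runs. This proves the second claim. For $j\ge1$, the vector $v_j$ vanishes outside those cells of level $j-1$. Each has at most three children, and $v_j$ vanishes on the first. For $j=0$ there are at most $3\ell$ cells in all.

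(b) By (a), $v_jv_j^\top\in\calK_j$, which settles $b=j$. For $b=*$, write $D_*\one_S=y+y'$ with $y=(\Pi_J-\Pi_h)\one_S=\sum_{j>h}v_j$ and $y'=\one_S-\Pi_J\one_S$. Since $\sum_j1/c_j\le1$, Cauchy--Schwarz gives $yy^\top\preceq\sum_{j>h}c_jv_jv_j^\top$. Also $y\in\{0,\pm1\}^n$, so $yy^\top\in\calK_*$. Let $B$ be the union of runs supporting $y'$ given by (a). Then $\one_B\one_B^\top\in\calK_J\subseteq\calK_*$, and
\[
|\ip{y',x-\nu}|\le x(B)+\nu(B)\le|\ip{\one_B,x-\nu}|+2\nu(B).
\]
Take $\Sigma=\frac12(yy^\top+\one_B\one_B^\top)$.
\end{proof}

\section{Filtering Algorithm and Analysis}\label{sec:main}

We now state the main theorem precisely.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ such that the following holds for $0<\eps\le\eps_0$ and $0<\delta<1$. Let $\mu$ be an $(\eta,s)$-piecewise degree-$d$ distribution on $[n]$. Put $K=s(d+1)$ and $\Lambda=2+\log_2\min\{k,\lceil n/K\rceil\}$. Given $s,d,\eps,\delta$ and an $\eps$-corrupted $\omega$-diverse set of
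\begin{equation}\label{eq:N}
N\ge\big(K+\lceil\ln(1/\delta)\rceil\big)\Big(\frac1{\eps^2}+\frac{\Lambda^3\ln^2\Lambda}{\eps}\Big)
\end{equation}
batches of size $k$ from $\mu$, the randomized algorithm \textsc{LearnWithCalibration} runs in time $\poly(n,k,N)$. With probability at least $1-\delta$ it outputs $\hat\mu\in\Delta^n$ with
\[
\norm{\hat\mu-\mu}_1\le O\Big(\eta+\omega+\frac\eps{\sqrt k}\Big).
\]
\end{theorem}

Sections~\ref{sec:filter} and \ref{sec:alg} describe the algorithm, and Section~\ref{sec:cond} states what it needs from the data. Section~\ref{sec:key} shows that the simulated batches cancel the good ones. Section~\ref{sec:analysis} completes the proof.

\subsection{Calibrated Filter}\label{sec:filter}

Given a current estimate $\nu\in\Delta^n$ and a scalar-, vector- or matrix-valued function $f$, define
\[
\Disc(f)=\frac1N\sum_{i=1}^Nf(X_i-\nu)-\E_\nu f,\qquad \Bad(f)=\frac1N\sum_{i\in S_B}f(X_i-\nu).
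\]
The algorithm can estimate $\Disc(f)$ by drawing its own samples from $\Mul_k(\nu)$. The quantity $\Bad(f)$ appears only in the analysis. Algorithm~\ref{alg:filter} uses two absolute constants: $C_1\ge1$ is fixed in Lemma~\ref{lem:key}, and $A\ge1$ is fixed at the end of the section.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{CalibratedFilter}$(b,\nu,\rho)$}\label{alg:filter}
\KwIn{Block $b$, estimate $\nu\in\Delta^n$, radius $\rho$}
\KwOut{An estimate of $\barX-\nu$ that is accurate on $\calV_b$ (see Lemma~\ref{lem:sound})}
$\sigma\gets A\lambda_b(k^{-1/2}+\rho/\sqrt\eps)$,\quad $\theta\gets C_1(\eps\sigma^2+\sigma\rho)$,\quad $\gamma\gets\min\{1,\theta\sigma^2/16\}$,\quad $\Sigma\gets0$\;
\For{$\lceil8/(\gamma\theta)\rceil+1$ iterations}{
 $M\gets$ an estimate of $\Disc(w_\Sigma(z)zz^\top)$ with entrywise error at most $\theta/n^2$\;
 $\Sigma'\gets$ a maximizer of $\ip{M,\cdot}$ over $\calK_b$, up to additive error $\theta$\;
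 \lIf{$\ip{M,\Sigma'}\le4\theta$}{\textbf{break}}
 $\Sigma\gets(1-\gamma)\Sigma+\gamma\Sigma'$\;
}
Output an estimate of $\Disc(w_\Sigma(z)z)$ with $\ell_1$ error at most $\eps\sigma$\;
\end{algorithm}

\subsection{Algorithm Specification}\label{sec:alg}

Algorithm~\ref{alg:main} runs the filter on every block, combines the outputs, and halves its error guess $r$. The test on $\norm{\nu'-\nu}_1$ limits the damage once $r$ has become too small, which is why $\eta$ and $\omega$ need not be known.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{LearnWithCalibration}$(\{X_i\}_{i\in[N]},s,d,\eps,\delta)$}\label{alg:main}
Build the partitions and blocks of Section~\ref{sec:sdp}\;
$\nu\gets$ the uniform distribution,\quad $r\gets2$\;
\While{$r\ge\eps/\sqrt k$}{
 $\hat u_b\gets\textsc{CalibratedFilter}(b,\nu,2r)$ for every block $b$\;
 $y\gets\nu+\sum_bD_b^\top\hat u_b$,\quad $\nu'\gets\textsc{Fit}(y)$\;
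 \lIf{$\norm{\nu'-\nu}_1>2r$}{\textbf{break}}
 $\nu\gets\nu'$,\quad $r\gets r/2$\;
}
Output $\hat\mu=\nu$\;
\end{algorithm}

On every input, the total number of iterations is $\poly(k,1/\eps)$. Each entry that is estimated by simulation is the mean of a variable in $[-1,1]$. By Hoeffding's inequality, $\poly(n,k,N)$ fresh simulated batches per estimate make all the estimates accurate with probability at least $1-\delta/2$. We assume this from now on. In particular, the running time is as claimed.

\subsection{Deterministic Condition}\label{sec:cond}

\begin{definition}[$\eps$-regularity]\label{def:reg}
The dataset is \emph{$\eps$-regular} if the following hold, with the absolute constants supplied by Appendix~\ref{app:conc}.
\begin{enumerate}[label=(\Roman*)]
\item\label{c:mean} (Concentration of mean) $\norm{\barX-\barmu}_{\calA_\ell}\lesssim\eps/\sqrt k$. Also $\barmu(B)\lesssim1/\sqrt k$ for every union $B$ of at most $2\ell$ level-$J$ runs.
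\item\label{c:energy} (Small variance) For every block $b$ and every $\Sigma\in\calK_b\cup\{vv^\top:v\in\calV_b\}$,
\[
\Avg|X_i-\mu_i|_\Sigma^2\lesssim\lambda_b^3/k\qquad\text{and}\qquad\barmu[\Sigma]\lesssim\lambda_b^3.
\]
\item\label{c:unif} (Concentration of filtered moments) For every block $b$, all $\sigma\ge\lambda_b/\sqrt k$, all $\Sigma,\Sigma'\in\calK_b$ and all $v\in\calV_b$, the functions in \eqref{eq:tests} satisfy
\[
\big|\Avg\big(F(X_i-\mu_i)-\E_{\mu_i}F\big)\big|\lesssim\eps\sigma^2,\qquad
\big|\Avg\big(H(X_i-\mu_i)-\E_{\mu_i}H\big)\big|\lesssim\eps\sigma.
\]
\end{enumerate}
\end{definition}

Every average here is over all the good batches. Earlier regularity conditions also involve their worst $\eps$-fraction, which forces a logarithm.

\begin{lemma}[Regularity]\label{lem:conc}
Suppose that \eqref{eq:N} holds. With probability at least $1-\delta/2$ over the good batches, the dataset is $\eps$-regular for every choice of the bad batches.
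\end{lemma}

The proof is in Appendix~\ref{app:conc}.

\subsection{Key Cancellation Lemma}\label{sec:key}

Call a pair $(\nu,\rho)$ \emph{valid} if $\norm{\mu_i-\nu}_1\le\rho$ for all $i\in S_G$.

\begin{lemma}[Cancellation]\label{lem:key}
There is an absolute constant $C_1\ge1$, independent of $A$, with the following property. Suppose that the dataset is $\eps$-regular and $(\nu,\rho)$ is valid. Fix a block $b$ and let $\sigma=A\lambda_b(k^{-1/2}+\rho/\sqrt\eps)$. Then for all $\Sigma,\Sigma'\in\calK_b$ and $v\in\calV_b$, writing $g(z)=w_\Sigma(z)\ip{v,z}$,
\begin{align}
|\Disc(F_{\Sigma,\Sigma'})-\Bad(F_{\Sigma,\Sigma'})|&\le C_1(\eps\sigma^2+\sigma\rho),\label{eq:keyF}\\
|\Disc(g)-\Bad(g)-\ip{v,\barX-\nu}|&\lesssim\eps\sigma+\lambda_b\rho/A^2.\label{eq:keyH}
\end{align}
\end{lemma}

\begin{proof}
Put $\tau^2=\lambda_b^3/k+\rho^2+k^{-2}$. By \eqref{eq:levels}, $\eps+1/k\lesssim\lambda_b^3$. Hence
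\begin{equation}\label{eq:tau}
\frac{\tau^2}{\sigma^2}\le\frac1{A^2}\Big(\lambda_b+\frac{\eps+1/k}{\lambda_b^2}\Big)\lesssim\frac{\lambda_b}{A^2}\le1.
\end{equation}
Let $\kappa_F=\sigma$ and $\kappa_H=\lambda_b/A^2$, and let $f\in\{F,H\}$. Suppose that $Z$ and $U$ are possibly dependent random vectors with $\E Q(Z)\lesssim\tau^2$ and $\norm U_1\le t\le2\tau$. Then Fact~\ref{fact:lip} and \eqref{eq:tau} give
\begin{equation}\label{eq:incr}
\E|f(Z+U)-f(Z)|\lesssim\kappa_ft.
\end{equation}

We first change the centering of the good batches. By Condition~\ref{c:energy}, \eqref{eq:incr} applies to $Z=X_i-\mu_i$ and $U=\mu_i-\nu$ for a uniformly random $i\in S_G$. So
\begin{equation}\label{eq:center}
|\Avg f(X_i-\nu)-\Avg f(X_i-\mu_i)|\lesssim\kappa_f\rho.
\end{equation}

Next we change the sampling distribution. Fix $i\in S_G$, and let $u=\mu_i-\nu$ and $p_t=\nu+tu$ for $t\in[0,1]$. Draw $Y_1,\dots,Y_k$ i.i.d.\ from $p_t$, and put $Z=\frac1k\sum_je_{Y_j}-p_t$, where the $e_a$ are the standard basis vectors. Since $\norm{p_t-\barmu}_1\le2\rho$, Fact~\ref{fact:basic} and Condition~\ref{c:energy} give $\E Q(Z)\lesssim(\lambda_b^3+\rho)/k\lesssim\tau^2$. Differentiate the product measure and the centering. By symmetry among the $k$ samples, and because $\sum_au_a=0$,
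\[
\frac{d}{dt}\E_{p_t}f=k\sum_{a=1}^nu_a\,\E\Big[f\Big(Z+\frac{e_a-e_{Y_k}}k\Big)-f(Z)\Big]-\E\,\partial_uf(Z).
\]
By \eqref{eq:incr}, each expectation in the sum is $O(\kappa_f/k)$. The last term is $O(\kappa_f\rho)$, by \eqref{eq:incr} with $U$ a vanishing multiple of $u$. Integrating over $t$ gives
\begin{equation}\label{eq:path}
|\E_{\mu_i}f-\E_\nu f|\lesssim\kappa_f\rho.
\end{equation}

Combining \eqref{eq:center}, Condition~\ref{c:unif} and \eqref{eq:path}, we obtain
\[
|\Avg F(X_i-\nu)-\E_\nu F|\lesssim\eps\sigma^2+\sigma\rho,\qquad
|\Avg H(X_i-\nu)-\E_\nu H|\lesssim\eps\sigma+\lambda_b\rho/A^2.
\]
Since $g=\ip{v,\cdot}-H$ and $\E_\nu\ip{v,\cdot}=0$, the second bound is also a bound on $|\Avg g(X_i-\nu)-\E_\nu g-\ip{v,\barX-\nu}|$.

Finally, every good batch is in the dataset, so for any function $f$,
\[
\Disc(f)-\Bad(f)=\frac{N_G}N\Avg f(X_i-\nu)-\E_\nu f.
\]
We have $\Avg Q(X_i-\nu)\lesssim\tau^2\lesssim\sigma^2$. Replacing $N_G/N$ by $1$ therefore costs $O(\eps\sigma^2)$ for $f=F$ and $O(\eps\sigma)$ for $f=g$.
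\end{proof}

\subsection{Analyzing the Filter}\label{sec:analysis}

\begin{lemma}[Progress]\label{lem:progress}
Suppose that the dataset is $\eps$-regular and $(\nu,\rho)$ is valid. Then the final matrix $\Sigma$ of \textsc{CalibratedFilter}$(b,\nu,\rho)$ lies in $\calK_b$ and satisfies $\Bad(F_{\Sigma,\Sigma''})\le7\theta$ for all $\Sigma''\in\calK_b$.
\end{lemma}

\begin{proof}
All iterates lie in $\calK_b$ by convexity. By \eqref{eq:keyF} and the accuracy of $M$, in every iteration
\[
|\ip{M,\Sigma''}-\Bad(F_{\Sigma,\Sigma''})|\le2\theta\qquad\text{for all }\Sigma''\in\calK_b.
\]
So the claim holds if the loop reaches \textbf{break}. To see that it does, consider the potential
\[
\Phi(\Sigma)=\frac{\sigma^2}N\sum_{i\in S_B}\ln\Big(1+\frac{|X_i-\nu|_\Sigma^2}{\sigma^2}\Big).
\]
On $\calK_b$ we have $0\le|X_i-\nu|_\Sigma^2\le4$, so $0\le\Phi\le4$. Consider an iteration that makes an update, and the function $t\mapsto\Phi((1-t)\Sigma+t\Sigma')$ on $[0,1]$. Its second derivative is at least $-16/\sigma^2$. Since $F_{\Sigma,\Sigma}\le\sigma^2$ pointwise, its derivative at $0$ is
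\[
\Bad(F_{\Sigma,\Sigma'})-\Bad(F_{\Sigma,\Sigma})\ge2\theta-\eps\sigma^2\ge\theta.
\]
The update thus raises $\Phi$ by at least $\gamma\theta-8\gamma^2/\sigma^2\ge\gamma\theta/2$. So there are at most $8/(\gamma\theta)$ updates.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Suppose in addition that $\eps\le A^{-10}$. Then the output $\hat u_b$ satisfies
\[
|\ip{v,\hat u_b-(\barX-\nu)}|\lesssim\sqrt{\lambda_b}\,\Big(\frac{A^3\eps}{\sqrt k}+\frac\rho{A^2}\Big)\qquad\text{for all }v\in\calV_b.
\]
\end{lemma}

\begin{proof}
Let $g=w_\Sigma\ip{v,\cdot}$ for the final $\Sigma$. Let $\Sigma''$ and $B$ be given for $v$ by Lemma~\ref{lem:dom}(b). Either $B$ is empty, or $b=*$ and $\nu(B)\le\barmu(B)+\rho\lesssim\sigma$ by Condition~\ref{c:mean}. Using $w_\Sigma\le1$, Cauchy--Schwarz and Lemma~\ref{lem:progress},
\[
|\Bad(g)|\le2\sqrt{\eps\Bad(F_{\Sigma,\Sigma''})}+2\eps\nu(B)\lesssim\eps\sigma+\sqrt{\eps\sigma\rho}.
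\]
By \eqref{eq:keyH}, the quantity to be bounded is $O(\eps\sigma+\sqrt{\eps\sigma\rho}+\lambda_b\rho/A^2)$. Write $\sigma=\lambda_b\sigma_*$. Then $\sqrt{\eps\sigma_*\rho}\le A^2\eps\sigma_*+\rho/A^2$, and
\[
A^2\eps\sigma_*=A^3\eps/\sqrt k+A^3\sqrt\eps\,\rho\le A^3\eps/\sqrt k+\rho/A^2 .
\]
The claim follows because $\lambda_b\le\sqrt{\lambda_b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability at least $1-\delta$, the dataset is $\eps$-regular and all simulated estimates are accurate. Consider a round that starts with $\norm{\nu-\mu}_1\le r$ and $r\ge2\omega$. Then $(\nu,2r)$ is valid. Since the maps $D_b$ sum to the identity, for $S\in\calA_\ell$ we have
\[
(y-\barX)(S)=\sum_b\ip{D_b\one_S,\hat u_b-(\barX-\nu)}.
\]
Apply Lemma~\ref{lem:sound} to each term, and note that $\sum_b\sqrt{\lambda_b}\le3$. Condition~\ref{c:mean} gives $\norm{\barX-\mu}_{\calA_\ell}\lesssim\omega+\eps/\sqrt k$. By Lemma~\ref{lem:fit},
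\[
\norm{\nu'-\mu}_1\le C_2\Big(\eta+\omega+\frac{A^3\eps}{\sqrt k}+\frac r{A^2}\Big)
\]
for an absolute constant $C_2\ge1$ that does not depend on $A$. Fix $A=2\sqrt{C_2}$ and $\eps_0\le A^{-10}$, and put $r_*=4C_2(\eta+\omega+A^3\eps/\sqrt k)$.

The invariant $\norm{\nu-\mu}_1\le r$ holds at the start. If it holds and $r\ge r_*$, then the round is executed and $\norm{\nu'-\mu}_1\le r/2$. So the algorithm does not break, and the invariant is preserved. The algorithm therefore reaches a state with $\norm{\nu-\mu}_1\le r<r_*$. From then on, $\nu$ moves by at most $2r+r+r/2+\dots\le4r$ in total. Hence $\norm{\hat\mu-\mu}_1\le5r_*$.
\end{proof}

\appendix

\section{Concentration}\label{app:conc}

This appendix proves Lemma~\ref{lem:conc}. Throughout the appendices,
\[
\zeta=\sqrt{\ell/N}\le\eps,\qquad L=\ln(1/\zeta),\qquad R=\lceil4\log_2(1/\zeta)\rceil,\qquad T=C_3\sqrt L,
\]
where $C_3$ is a large absolute constant. Note that $N/2\le N_G\le N$.

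A \emph{statistic} is a family $f=(f_i)_{i\in S_G}$ in which $f_i$ is a real function of $X_i$. Operations on statistics are coordinatewise. To treat samples and expectations together, let
\[
\norm f_{(p)}=\max\big\{\Avg|f_i|^p,\ \Avg\E|f_i|^p\big\}^{1/p}.
\]
For each outcome these norms satisfy H\"older's inequality. For a class $\calF$ of statistics, let $\Rad(\calF)=\E_\xi\sup_{f\in\calF}|\Avg\xi_if_i|$, where the $\xi_i$ are independent random signs and the data are held fixed. The basic statistics are $G_i(v)=\sqrt k\ip{v,X_i-\mu_i}$ and $G(S)=G(\one_S)$.

\subsection{Technical Ingredients}

\begin{fact}\label{fact:tools}
We use the following standard results. Here $t\ge1$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item (Symmetrization and contraction \cite{LT91}.) For a fixed class $\calF$, we have $\E\sup_{f\in\calF}|\Avg(f_i-\E f_i)|\le2\,\E\Rad(\calF)$. Applying $\kappa$-Lipschitz maps that fix $0$ to the coordinates multiplies $\Rad$ by at most $2\kappa$.
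\item (Talagrand's inequality, in the form of \cite{KR05}.) Suppose that $|f_i|\le U$ and $\Avg\E f_i^2\le V^2$ throughout a fixed class $\calF$. Let $Z=\sup_{f\in\calF}|\Avg(f_i-\E f_i)|$. With probability at least $1-e^{-t}$, we have $Z\lesssim\E Z+V\sqrt{t/N}+Ut/N$.
\item (Chernoff's bound.) If $0\le f_i\le U$, then $\Avg f_i\lesssim\Avg\E f_i+Ut/N$ with probability at least $1-e^{-t}$.
\item (Dudley's bound for VC classes \cite{VW96}.) For points $y_j\in[n]$ and reals $x_j$, we have $\E_\xi\sup_{S\in\calA_m}|\sum_j\xi_jx_j\one_S(y_j)|\lesssim\sqrt m\norm x_2$.
\item (Grothendieck's inequality in dual form, see \cite{AN06}.) Every Gram matrix of unit vectors lies in $2\conv\{xy^\top:x,y\text{ are sign vectors}\}$.
\end{enumerate}
\end{fact}

Fix $x\in\R^{S_G}$ and $B\subseteq[n]$. Symmetrize over the $kN_G$ individual samples, apply (d) to the samples that fall in $B$, and use Jensen's inequality. This gives
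\begin{equation}\label{eq:vc}
\E\sup_{S\in\calA_m,\,S\subseteq B}\Big|\sum_ix_iG_i(S)\Big|\lesssim\Big(m\sum_ix_i^2\mu_i(B)\Big)^{1/2}.
\end{equation}
Changing one sample of batch $i$ changes the supremum by at most $|x_i|/\sqrt k$. So for a fixed unit vector $x$, McDiarmid's inequality gives, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:vc2}
\sup_{S\in\calA_m}\Big|\sum_ix_iG_i(S)\Big|\lesssim\sqrt m+\sqrt t.
\end{equation}

Next we approximate the statistics $G(S)$ by bounded ones from a small net. Fix an integer $m\ge\ell$. For $S\in\calA_m$ and $0\le r\le R$, let $S^r$ be the union of the cells of the $m2^r$-quantile partition of $\barmu$ that are contained in $S$. Let $S^{-1}=\emptyset$. With $[\cdot]_T$ denoting clipping to $[-T,T]$, define
\[
\psi_S^r=[G(S^r)]_T-[G(S^{r-1})]_T,\qquad g_S=[G(S^R)]_T=\sum_{r=0}^R\psi_S^r .
\]
These partitions do not depend on the data. At most $\exp(O(m(r+1)))$ sets in $\calA_{2m}$ are unions of cells of the $r$-th partition, and $S^r\in\calA_m$. So there are $\exp(O(m(r+1)))$ distinct statistics $\psi^r_S$.

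\begin{lemma}[Netting]\label{lem:net}
With probability at least $1-4e^{-mL}$, for all $S\in\calA_m$ and $0\le r\le R$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\norm{G(S)-g_S}_{(1)}+\norm{G(S)-g_S}_{(2)}^2\lesssim L^2m/N$;
\item $\norm{\psi_S^r}_{(8)}^8\lesssim\min\{\barmu(S),2^{-r}\}^{1/2}+L^5m/N$;
\item $\norm{G(S)}_{(2)}^2\lesssim\barmu(S)+L^2m/N$.
\end{enumerate}
\end{lemma}

Say that a class of statistics has \emph{profile} $(\alpha,\beta)$ if it lies in a finite Minkowski sum $\sum_t\aconv(\calN_t)$, where the $\calN_t$ are finite and the numbers $\alpha_t=\max_{\psi\in\calN_t}\norm\psi_{(4)}$ satisfy
\[
\sum_t\alpha_t\le\alpha,\qquad\sum_t\alpha_t\sqrt{\ln(2|\calN_t|)/N}\le\beta.
\]

\begin{lemma}[Multipliers]\label{lem:mult}
Let $\calF$ and $\calF'$ have profiles $(\alpha,\beta)$ and $(\alpha',\beta')$. Let $\chi:\R\to[0,1]$ be $\kappa$-Lipschitz with $\chi(0)=0$. Then $\Rad(\calF)\lesssim\beta$ and
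\[
\Rad\{f\chi(f'):f\in\calF,\ f'\in\calF'\}\lesssim\beta+\kappa\alpha\beta'.
\]
\end{lemma}

These two lemmas are proved in Appendices~\ref{app:net} and \ref{app:mult}.

\subsection{Proof of Lemma~\ref{lem:conc}}

For integers $u\ge0$, put $m_u=8\ell2^u$. Let $\calE_0$ be the event that
\[
\norm{\barX-\barmu}_{\calA_{m_u}}\lesssim\sqrt{m_u/(Nk)}\qquad\text{for all }u\ge0.
\]
By \eqref{eq:vc2} with a constant vector $x$ and $t=m_u$, it fails with probability at most $2e^{-8\ell}$. Let $\calE_1$ be the event that Lemma~\ref{lem:net} holds for every $m=m_u$. It fails with probability at most $8e^{-8\ell L}\le8\min\{e^{-8\ell},\zeta^8\}$. We work on $\calE_0\cap\calE_1$.

\paragraph{Removing the dependence on the partition.}
The adversary influences the cells, so we embed the test classes in fixed ones. For $0\le u\le j\le J$ and a large absolute constant $C_4$, define
\[
\calS_{u,j}=\{S\in\calA_{m_u}:\barmu(S)\le C_42^{u-j}\},\qquad\calL_j=\{\one_S-\one_{S'}:S,S'\in\calS_{0,j}\}.
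\]
We claim that
\begin{equation}\label{eq:cells}
\text{every union $S$ of at most $m_u$ active level-$j$ cells belongs to $\calS_{u,j}$.}
\end{equation}
This is trivial for $j=0$. For $j\ge1$, an active cell has $\pi$-mass at most $2^{1-j}/\ell$, and $\barX\le4\pi$ entrywise. So $\barmu(S)\le64\cdot2^{u-j}+O(2^{u/2}/\sqrt k)\lesssim2^{u-j}$ by $\calE_0$ and \eqref{eq:levels}.

By \eqref{eq:cells} and Lemma~\ref{lem:dom}(a), we have $\calV_j\subseteq\calL_j$ for $j\le h$, and $\calV_*\subseteq\calL_h$.

Let $W_j$ be the set of vectors $v=\sum_Iv_I\one_I$, summed over the active level-$j$ cells, with $|v_I|\le1$ and $\sum_Iv_I^2\le4\ell$. In Definition~\ref{def:K}, $\Gamma_{II'}$ equals $\sqrt{\Gamma_{II}\Gamma_{I'I'}}$ times an entry of a Gram matrix of unit vectors. So Fact~\ref{fact:tools}(e) gives
\begin{equation}\label{eq:groth}
\calK_j\subseteq2\conv\{v(v')^\top:v,v'\in W_j\}.
\end{equation}
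Each $v\in W_j$ has the layer decomposition
\begin{equation}\label{eq:layer}
v=\int_0^1\big(\one_{\{v>t\}}-\one_{\{v<-t\}}\big)\,dt,\qquad n_v(t):=\#\{I:|v_I|>t\}\le\min\{4\ell/t^2,\ 3\ell2^j\}.
\end{equation}
Cut the integral at the points $2^{-u/2}$ for $1\le u\le j$. On the piece whose right endpoint is $2^{-u/2}$, for $0\le u\le j$, we have $n_v(t)\le m_u$. By \eqref{eq:cells}, $v\in\sum_{u=0}^j2^{1-u/2}\aconv\{\one_S:S\in\calS_{u,j}\}$. Hence $\calK_j$ lies in the fixed set
\begin{equation}\label{eq:Q}
\calQ_j=\sum_{u,u'=0}^j8\cdot2^{-(u+u')/2}\aconv\{\one_S\one_{S'}^\top:S\in\calS_{u,j},\ S'\in\calS_{u',j}\}.
\end{equation}

\paragraph{Condition~\ref{c:mean}.}
The first part is the case $u=0$ of $\calE_0$. If $2^J\ge\sqrt k$, the second part follows from \eqref{eq:cells}. Otherwise $\ell2^J\ge2n$. Every point has $\pi$-mass at least $1/(2n)$, so level $J$ then has no runs.

\paragraph{Condition~\ref{c:energy}.}
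We show that for $0\le j\le J$ and $\Sigma\in\calK_j\cup\{vv^\top:v\in\calL_j\}$,
\begin{equation}\label{eq:energy}
\barmu[\Sigma]\lesssim2^{-j},\qquad k\Avg|X_i-\mu_i|_\Sigma^2\lesssim(j+1)(2^{-j}+L^2\zeta^2).
\end{equation}
For $v\in\calL_j$ this follows from the definition and Lemma~\ref{lem:net}(c). For $\Sigma\in\calK_j$, the quantity $\barmu[\Sigma]=\sum_I\Gamma_{II}\barmu(I)$ is at most the mass of the $4\ell$ heaviest active cells, so \eqref{eq:cells} gives the first bound.

For the second bound, by \eqref{eq:groth} it suffices to bound $\norm{G(v)}_{(2)}^2$ for $v\in W_j$. Apply \eqref{eq:cells} and Lemma~\ref{lem:net}(c) to each layer in \eqref{eq:layer}, using the least $u$ with $m_u\ge n_v(t)$. This gives
\[
\norm{G(v)}_{(2)}\lesssim(2^{-j}+L^2\zeta^2)^{1/2}\Big(1+\int_0^1\sqrt{n_v(t)/\ell}\,dt\Big).
\]
The integral over $[0,2^{-j/2}]$ is $O(1)$. Since $\int_0^1t\,n_v(t)\,dt=\frac12\sum_Iv_I^2\le2\ell$, Cauchy--Schwarz bounds the rest by $(2\int_{2^{-j/2}}^1dt/t)^{1/2}\le\sqrt j$. This proves \eqref{eq:energy}.

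For $j\le h$, \eqref{eq:levels} gives $2^j\le2\zeta^{-5/4}$, so $L^2\zeta^2\lesssim2^{-j}$. Since $(j+1)2^{-j}\lesssim\lambda_j^3$, Condition~\ref{c:energy} holds for the blocks $0,\dots,h$, and for the block $*$ when $h=J$.

\paragraph{The block $*$ when $h<J$.}
We first check that $J^3L^2\zeta^2\lesssim\eps$. We have $J\lesssim\Lambda$ and $L^2\zeta^2=\ln^2(x)/(4x)$ with $x=N/\ell$. This is decreasing in $x$ in the relevant range, so we may assume equality in \eqref{eq:N}. If $\Lambda\ge\eps^{-1/6}$, then $\ln x\lesssim\ln\Lambda$, and the second term of \eqref{eq:N} gives the claim. Otherwise $\Lambda^3L^2\zeta^2\lesssim\eps^{3/2}\ln^2(1/\eps)\lesssim\eps$.

Since $h<J$, we have $2^{-h}\le\eps^{5/4}$. By \eqref{eq:energy} and the definition of $\calK_*$, every $\Sigma\in\calK_*$ satisfies
\[
\barmu[\Sigma]+k\Avg|X_i-\mu_i|_\Sigma^2\lesssim\sum_{j=h+1}^Jc_j(j+1)(2^{-j}+L^2\zeta^2)\lesssim(h+1)2^{-h}+J^3L^2\zeta^2\lesssim\eps.
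\]
The same bound holds for $\Sigma=vv^\top$ with $v\in\calV_*\subseteq\calL_h$. This gives Condition~\ref{c:energy}. It also shows that $\Avg Q(X_i-\mu_i)$ and $\Avg\E_{\mu_i}Q$ are $O(\eps/k)$, which is $O(\eps\sigma^2)$. Since $|F|\le Q$ and $|H|\le Q/\sigma$, Condition~\ref{c:unif} follows for this block.

\paragraph{Condition~\ref{c:unif} for the remaining blocks.}
Fix $j\le h$ and write $\lambda=\lambda_j$. Then $2^j\lesssim\zeta^{-5/4}$ and $\lambda^{-1}\lesssim L^4$. Let $\chi(t)=t_+/(\lambda^2+t_+)$, which is $\lambda^{-2}$-Lipschitz. To each $\Sigma\in\calQ_j$ associate the statistic $q_i=k(X_i-\mu_i)^\top\Sigma(X_i-\mu_i)$. Let $\calF$ be the fixed class of all statistics
\[
(1-\chi(q))\,q'\qquad\text{and}\qquad\chi(q)\,G(v),
\]
where $q,q'$ come from $\calQ_j$ and $v\in\calL_j$. We will show that, outside a further event of probability $e^{-8\ell(j+1)}$,
\begin{equation}\label{eq:goal}
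\sup_{f\in\calF}|\Avg(f_i-\E f_i)|\lesssim\lambda^2\zeta.
\end{equation}
This suffices. For $\sigma\ge\lambda/\sqrt k$ and $\Sigma\in\calK_j$, we have $w_\Sigma(X_i-\mu_i)=1-\chi(q_i)$, where $q$ comes from $\frac{\lambda^2}{k\sigma^2}\Sigma\in\calK_j$. So $kF$ and $\sqrt kH$ belong to $\calF$. Since $\lambda^2\zeta/k\le\eps\sigma^2$ and $\lambda^2\zeta/\sqrt k\le\eps\sigma$, Condition~\ref{c:unif} follows for block $j$. Taking $j=h$ covers the block $*$ when $h=J$.

\emph{Step 1: passing to the net.} Fix a representation \eqref{eq:Q} of each member of $\calQ_j$. It writes $q$ as a linear combination of products $G(S)G(S')$. Let $\tilde q$ be the same combination of the products $g_Sg_{S'}$, where $g_S$ is defined with $m=m_u$ and $g_{S'}$ with $m=m_{u'}$. Similarly, for $v=\one_S-\one_{S'}\in\calL_j$ let $\tilde G(v)=g_S-g_{S'}$, with $m=m_0$. These substitutions turn each $f\in\calF$ into a statistic $\tilde f$, and these form a fixed class $\tilde\calF$. All of $\tilde q$, $\tilde G(v)$ and $\tilde f$ are bounded by $O(T^2)=O(L)$.

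With $x=G(S)-g_S$ and $x'=G(S')-g_{S'}$, we have $|G(S)G(S')-g_Sg_{S'}|\le T|x|+T|x'|+x^2+x'^2$. So Lemma~\ref{lem:net}(a) gives
\[
\norm{q-\tilde q}_{(1)}\lesssim L^3\zeta^2\sum_{u,u'=0}^j2^{-(u+u')/2}(2^u+2^{u'})\lesssim2^{j/2}L^3\zeta^2\lesssim L^3\zeta^{11/8}.
\]
The same bound holds for $G(v)-\tilde G(v)$. Hence
\begin{equation}\label{eq:approx}
\norm{f-\tilde f}_{(1)}\lesssim\lambda^{-2}L^4\zeta^{11/8}\lesssim\lambda^2\zeta.
\end{equation}

\emph{Step 2: profiles.} Let $\calN_{u,r}=\{\psi_S^r:S\in\calS_{u,j}\}$, defined with $m=m_u$. Then $\ln(2|\calN_{u,r}|)\lesssim m_u(r+1)$. Since $m_u/N\lesssim\zeta^{3/4}$, Lemma~\ref{lem:net}(b) shows that every $\psi\in\calN_{u,r}$ satisfies
\[
\norm\psi_{(8)}\lesssim2^{-(j-u+r)/32}+\zeta^{1/16}\lesssim2^{-c(j-u+r)},\qquad c=1/100.
\]
The last step uses $2^{j-u+r}\lesssim\zeta^{-21/4}$. Summing geometric series over $0\le u\le j$ and $0\le r\le R$,
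\begin{equation}\label{eq:sums}
\sum_{u,r}2^{-u/2}2^{-c(j-u+r)}\lesssim2^{-cj},\qquad
\sum_{u,r}2^{-u/2}2^{-c(j-u+r)}\sqrt{\frac{m_u(r+1)}N}\lesssim\zeta.
\end{equation}
The statistics $\tilde q$ lie in $\sum_{u,r,u',r'}8\cdot2^{-(u+u')/2}\aconv(\calN_{u,r}\cdot\calN_{u',r'})$. We have $\norm{\psi\psi'}_{(4)}\le\norm\psi_{(8)}\norm{\psi'}_{(8)}$, and the log-cardinality of a product class is at most the sum of the two log-cardinalities. So by \eqref{eq:sums}, the class of all $\tilde q$ has profile $(O(2^{-cj}),O(2^{-cj}\zeta))$. The statistics $\tilde G(v)$ lie in $\sum_r2\aconv(\calN_{0,r})$, so their class has the same profile.

\emph{Step 3: concentration.} By Lemma~\ref{lem:mult}, $\Rad(\tilde\calF)\lesssim\lambda^{-2}2^{-cj}\zeta$ on $\calE_1$. Off $\calE_1$ it is $O(L)$. Step 2 also gives the deterministic bound $\Avg\E\tilde f_i^2\lesssim2^{-2cj}$. Apply Fact~\ref{fact:tools}(a) and (b) with $t=8\ell(j+1)$. With probability at least $1-e^{-t}$,
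\[
\sup_{\tilde f\in\tilde\calF}|\Avg(\tilde f_i-\E\tilde f_i)|\lesssim\lambda^{-2}2^{-cj}\zeta+L\zeta^8+2^{-cj}\sqrt{j+1}\,\zeta+L(j+1)\zeta^2\lesssim\lambda^2\zeta.
\]
Here we used that $2^{-cj}$ decays faster than any power of $j+1$, and that $\zeta$ decays faster than any power of $L$. Together with \eqref{eq:approx}, this proves \eqref{eq:goal}.

\medskip
All the events above depend only on the good batches. Their total failure probability is at most $10e^{-8\ell}+\sum_{j\ge0}e^{-8\ell(j+1)}\le12e^{-8\ell}\le\delta/2$. \qed

\section{Netting Over \texorpdfstring{$\calA_m$}{Am}}\label{app:net}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
The sets $S^r$ increase with $r$. The set $S\setminus S^r$ belongs to $\calA_{2m}$ and lies in a union of at most $2m$ runs of the $r$-th partition. That union has $\barmu$-mass at most $2^{1-r}$. For every set $S'$, we have $\E G_i(S')^2\le\mu_i(S')$ and $\Pr[|G_i(S')|>t]\le2e^{-2t^2}$. We will also use $\zeta^2\le m/N$.

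(a) Pointwise,
\begin{equation}\label{eq:split}
|G(S)-g_S|\le(|G(S)|-T)_++\min\{2T,|G(S\setminus S^R)|\}.
\end{equation}
For large $C_3$, both terms have average expected square $O(\zeta^4)$. This proves the bounds in expectation. It remains to bound the sample averages.

For the first term, take a $\frac12$-net of the unit sphere of $\R^W$ for every $W\subseteq S_G$ of size $\min\{m,N_G\}$. Since $N_G/m\le\zeta^{-2}$, these nets have $\exp(O(mL))$ points in total. Apply \eqref{eq:vc2} to each point. For large $C_3$, with probability at least $1-e^{-mL}$,
\[
\sum_{i\in W}G_i(S)^2\le mT^2\qquad\text{for all }S\in\calA_m\text{ and }|W|\le m.
\]
Then fewer than $m$ indices have $|G_i(S)|>T$. So the first term of \eqref{eq:split} has sum of squares at most $mT^2$, and sum at most $mT$.

For the second term, fix a union $B$ of at most $2m$ runs of the $R$-th partition, so that $\barmu(B)\le2\zeta^4$. Consider the statistics $f=\min\{2T,|G(S')|\}$ with $S'\in\calA_{2m}$ and $S'\subseteq B$. They satisfy $\Avg\E f_i^2\le2\zeta^4$. By Fact~\ref{fact:tools}(a) and \eqref{eq:vc} with $x=\xi/N_G$,
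\[
\E\sup_f|\Avg(f_i-\E f_i)|\lesssim\sqrt{m\barmu(B)/N}\lesssim m/N.
\]
There are $\exp(O(mL))$ choices of $B$. Apply Fact~\ref{fact:tools}(b) with $t$ a large multiple of $mL$. With probability at least $1-e^{-mL}$, for all $B$ and $f$,
\[
\Avg f_i\lesssim\zeta^2+m/N+\zeta^2\sqrt{mL/N}+TmL/N\lesssim L^{3/2}m/N.
\]
Then also $\Avg f_i^2\le2T\Avg f_i\lesssim L^2m/N$. This proves (a).

(b) Let $S'=S^r\setminus S^{r-1}$. Then $\barmu(S')\lesssim\min\{\barmu(S),2^{-r}\}$ and $|\psi_S^r|\le\min\{2T,|G(S')|\}$. By Cauchy--Schwarz and the tail bound,
\[
\E G_i(S')^8\le\big(\E G_i(S')^2\cdot\E G_i(S')^{14}\big)^{1/2}\lesssim\mu_i(S')^{1/2}.
\]
Averaging over $i$ and using concavity gives the bound in expectation. For the sample average, apply Fact~\ref{fact:tools}(c) with $U=(2T)^8$ to each of the $\exp(O(mL))$ statistics $(\psi_S^r)^8$. The additional term is $O(T^8mL/N)=O(L^5m/N)$, and the total failure probability is at most $e^{-mL}$.

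(c) In the same way, with probability at least $1-e^{-mL}$, we have $\norm{g_S}_{(2)}^2\lesssim\barmu(S)+T^2mL/N$ for all $S$. Combine this with (a).
\end{proof}

\section{The Multiplier Bound From Appendix~\ref{app:conc}}\label{app:mult}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
The data are fixed throughout. We use the standard fact that if $Z_1,\dots,Z_p$ are sub-Gaussian about their means with parameter $V$, then $\E\max_jZ_j\le\max_j\E Z_j+O(V\sqrt{\ln(2p)})$.

The functional $\Rad$ is subadditive over Minkowski sums and is unchanged by taking absolute convex hulls. So $\Rad(\calF)\le\sum_t\Rad(\calN_t)\lesssim\beta$. For any statistic $\psi$, the same argument and H\"older's inequality give $\Rad(\psi\calF')\lesssim\norm\psi_{(4)}\beta'$.

Define $Z_\psi=\sup_{f'\in\calF'}|\Avg\xi_i\psi_i\chi(f_i')|$. Coordinates with $\psi_i=0$ play no role. For the others, the map $x\mapsto\psi_i\chi(x/\psi_i)$ is $\kappa$-Lipschitz and fixes $0$. By contraction,
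\[
\E_\xi Z_\psi\le2\kappa\Rad(\psi\calF')\lesssim\kappa\norm\psi_{(4)}\beta'.
\]
Since $0\le\chi\le1$, flipping $\xi_i$ changes $Z_\psi$ by at most $2|\psi_i|/N_G$. By McDiarmid's inequality, $Z_\psi$ is sub-Gaussian about its mean with parameter $O(\norm\psi_{(4)}/\sqrt N)$.

For fixed $f'$, the average $\Avg\xi_if_i\chi(f_i')$ is linear in $f$. So the complexity in the statement is at most
\[
\sum_t\E_\xi\max_{\psi\in\calN_t}Z_\psi\lesssim\sum_t\alpha_t\Big(\kappa\beta'+\sqrt{\ln(2|\calN_t|)/N}\Big)\le\kappa\alpha\beta'+\beta.\qedhere
\]
\end{proof}

\end{document}
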